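# The Price of Local Losses: Global Policy Improvement via Imperfect World Models

Claude

*Autonomous unpublished manuscript*

## Abstract

World models are trained on *local* losses: reward and transition errors averaged over the states that a policy visits. Such losses are known to justify small policy updates. We determine what they are worth for global optimization, with no realizability, coverage or mixing assumption. Suppose that an encoder with $S$ latent states admits a world model whose local loss is at most $\zeta$ under every policy. For horizon $H$, we learn in polynomial time a model that evaluates every policy within $O(H^2\sqrt S\,\zeta)+\varepsilon$. We prove that polynomially many episodes cannot lower the exponent $1/2$, even with two actions. For stacks of frames, the amplification can be removed. If the loss of the best $L$-frame model decays like $e^{-L/\tau}$, then for fixed alphabets an $\varepsilon$-optimal policy can be learned in time $(H/\varepsilon)^{O(\tau^2)}$, whatever the hidden state space. The exponent $\tau^2$ is necessary, although an accurate model with $(H/\varepsilon)^{O(\tau)}$ states exists.

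## 1 Introduction

*Reinforcement learning* (RL) agents rarely work with the true state of their environment. They compress it with an *encoder* and plan in a *world model* defined on the resulting latent states (Hafner et al., 2021). Since compression merges states that behave differently, the model is usually badly wrong somewhere. The realistic hope is that it is right on average along trajectories. This is what *local losses* measure (Gelada et al., 2019).

Delgrange, Avalos and Röpke (2025) built a theory of *safe policy improvement* (SPI) on these losses, called Deep SPI. An improvement found in the model transfers to the environment when the new policy stays close to the one that collected the data. Their bounds do not depend on the number of states, but they concern a single small update. Their convergence theorem needs a finite environment and exact advantages. This leaves open the question that motivates the approach: **if a representation admits a world model with small local losses, can an agent efficiently reach a nearly optimal policy?**

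We answer this question in two settings, with matching exponents in each.

1. **A fixed encoder.** Local losses are amplified by the square root of the number of latent states. A polynomial-time algorithm attains this factor (Thm. 1), and no algorithm with polynomially many episodes attains a smaller power (Thm. 2).
2. **Stacks of frames.** If the local loss decays exponentially with the length of the stack, at any fixed rate, then RL takes polynomial time (Thm. 3). The degree of the polynomial is quadratic in the memory time, and this is necessary (Thm. 4).

Both algorithms return a model that is reliable for all policies. They therefore give SPI without a trust region (Cor. 1).

### 1.1 Related Work

**SPI and latent models.** Classical SPI improves a baseline from a fixed dataset (Thomas et al., 2015; Laroche et al., 2019). Online guarantees for latent models typically assume an exact encoder in the hypothesis class (Mhammedi et al., 2023; Amortila et al., 2024a). We take the encoder as given and let it be inexact. Local losses cannot be estimated directly in stochastic environments (Jiang, 2024), and our algorithms do not estimate them.

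**Misspecification.** Linear features can amplify errors by the square root of the dimension (Du et al., 2020; Lattimore et al., 2020). State aggregation escapes this amplification when its error is small at *every* state (Dong et al., 2019; 2022). Thm. 2 shows that this exemption is lost under local losses. For errors averaged under policies, Li and Yang (2024) incur a factor polynomial in the dimension, which here is the number of latent state-action pairs.

The closest upper bound is the robust version of OLIVE (Jiang et al., 2017). Its error scales with the square root of an approximate Bellman rank, so it already gives the factor $\sqrt S$ for finding a policy. However, OLIVE is NP-hard to implement even in tabular problems (Dann et al., 2018). What Thm. 1 adds is polynomial running time and a model that is accurate for all policies.

**Finite memory.** Under filter stability, policies that read a short window are nearly optimal. Learning guarantees for them assume an exploratory policy or a coverage condition (Kara and Yüksel, 2023; Cayci et al., 2024), or errors that are small for every history (Dong et al., 2022). The closest result to Thm. 3 is the quasi-polynomial algorithm of Golowich et al. (2022b). It explores actively, but relies on finitely many hidden states and an observability condition. To our knowledge, Thm. 3 is the first efficient guarantee from forgetting in expectation alone.

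**Techniques.** Using no-regret learning to fit a model to its own data is due to Ross and Bagnell (2012), who assume a good exploration distribution. We compute exploration policies in the model, as do Amortila et al. (2024b), using a Kiefer–Wolfowitz (1960) design. Our square-root decomposition resembles sketches of valuation functions (Badanidiyuru et al., 2012). Steering toward poorly known states goes back to Kearns and Singh (2002). The lower bounds compose the polynomial designs of Nisan and Wigderson (1994) along a tree.

## 2 Background

**Markov decision processes.** The environment $\mathcal M$ is an episodic MDP with horizon $H$, an arbitrary measurable state space, $A$ actions and a fixed initial state. At step $h$ it has transition kernel $P_h$ and pays a reward $r_h\in[0,1]$ with mean $R_h(s_h,a_h)$. We write $\Pi$ for the set of all randomized, history-dependent policies and $\rho(\pi,\mathcal M)=\mathbb E_\pi\sum_h r_h$ for the return. A partially observable environment is included by taking its observed history as the state.

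**Encoders and world models.** An encoder $\phi$ maps the states of step $h$ into a known set $\mathcal Z_h$ of size at most $S$. The set $\mathcal Z_{H+1}$ is a singleton. Our algorithms see only $z_h=\phi(s_h)$ and the rewards. A *world model* $\bar{\mathcal M}=(\bar R_h,\bar P_h)_h$ is an MDP on the latent states, with rewards in $[0,1]$. If the possible successors of each pair $(z,a)$ lie in a known set, we require $\bar P_h(\cdot\mid z,a)$ to be supported on that set.

A *latent policy* is a randomized Markov policy on latent states, executed in $\mathcal M$ through $\phi$. Every $\pi\in\Pi$ induces the latent policy $\bar\pi_h(a\mid z)=\mathbb P_\pi(a_h=a\mid z_h=z)$. When $\pi$ is already latent, we take $\bar\pi=\pi$.

**Local losses.** Let $\phi_\sharp P_h$ be the law of the next latent state. Define

$$
\ell_h(s,a)=\big|R_h(s,a)-\bar R_h(\phi(s),a)\big|+d_{TV}\big(\phi_\sharp P_h(\cdot\mid s,a),\,\bar P_h(\cdot\mid\phi(s),a)\big),
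$$

$$
\mathcal L^\pi(\bar{\mathcal M})=\sum_{h=1}^H\mathbb E_\pi\,\ell_h(s_h,a_h),
\qquad
\zeta=\zeta(\phi)=\min_{\bar{\mathcal M}}\ \sup_{\pi\in\Pi}\ \mathcal L^\pi(\bar{\mathcal M}).
$$

The loss $\mathcal L^\pi$ adds up the reward and transition losses of Deep SPI over an episode, for a discrete latent space. The minimum is attained by compactness, and we fix a minimizer $\mathcal M^*$. The agent knows neither $\mathcal M^*$ nor $\zeta$.

**Definition 1.** A world model $\hat{\mathcal M}$ is *$\Delta$-faithful* if, for every $\pi\in\Pi$,

$$
|\rho(\pi,\mathcal M)-\rho(\bar\pi,\hat{\mathcal M})|\le\Delta
\qquad\text{and}\qquad
\mathcal L^\pi(\hat{\mathcal M})\le3\Delta .
$$

Running times count arithmetic operations and environment steps.

## 3 Far from home: when an accurate world model is hard to find

A small $\zeta$ says that a good model exists. Two obstacles stand in the way of finding it.

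### 3.1 Pooled data amplifies rare errors

Consider two steps and $n\ge3$ actions. Action 1 leads to room 1, which pays $1$. Action $i\ne1$ leads with probability $1-1/n$ to room $i$, which pays $3/4$. Otherwise it leads to a state that pays $0$ and that the encoder confuses with room 1. The model in which latent room 1 pays $1$ has loss at most $1/n$ under every policy.

Now explore uniformly and fit the rewards by least squares. Almost half of the visits to latent room 1 come from the confused state, so its fitted reward is $n/(2n-1)<3/4$. The planner avoids action 1 and loses at least $1/4\ge S\zeta/4$. This is a form of policy confounding (Suau et al., 2024), and it persists with infinite data and full coverage.

### 3.2 A finer representation need not help

Stacking $L$ frames may reduce the loss to $e^{-L/\tau}$, but it also makes $S$ exponential in $L$. For large $\tau$, both $S\zeta$ and $\sqrt S\zeta$ *grow* with $L$. A bound of either form is then vacuous, however many frames are used.

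**Roadmap.** Sect. 4 gives a training procedure that controls the error under each exploration policy separately. Sect. 5 chooses these policies for a fixed encoder, and Sect. 6 proves that the resulting exponent is optimal. Sect. 7 overcomes the second obstacle with a different choice of policies. All proofs are in the appendix.

## 4 Spider-sense: a world model that audits itself

An **audit** is a triple $\alpha=(\bar\pi,t,h)$, where $\bar\pi$ is a latent policy and $t\le h$. To run it, follow $\bar\pi$ before step $t$ and play uniformly at steps $t,\dots,h$. A *continuation* $\sigma$ is a deterministic rule that chooses $a_j$ from $(z_t,a_t,\dots,z_j)$ for $t\le j\le h$. We write $\bar\pi\oplus\sigma$ for $\bar\pi$ followed by $\sigma$. One audit tests a model against all continuations at once, as follows.

Put $w_j=(z_j,a_j)$ for $j<t$, and $w_j=(z_t,a_t,\dots,z_j,a_j)$ for $t\le j\le h$. The *size* of the audit is the total number of possible values of $w_1,\dots,w_h$. Let $Y_j=(r_j,e_{z_{j+1}})$, where $e_z$ is a coordinate vector. For a value $w$ of $w_j$, set

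$$
p(w)=A^{(j-t+1)_+}\,\mathbb P_\alpha(w_j=w),
\qquad
x(w)=A^{(j-t+1)_+}\,\mathbb E_\alpha\big[Y_j\mathbf 1\{w_j=w\}\big].
$$

Let $\bar F(w)=(\bar R_j(z_j,a_j),\bar P_j(\cdot\mid z_j,a_j))$ be the prediction of the model, and let $\|(r,v)\|=|r|+\frac12\|v\|_1$. The **audit loss** is

$$
\Lambda_\alpha(\bar{\mathcal M})=\max_\sigma\ \sum_{j\le h}\ \sum_{w\text{ consistent with }\sigma}\big\|x(w)-p(w)\bar F(w)\big\| ,
\tag{1}
$$

where the inner sum ranges over values of $w_j$. This loss is convex in the model and can be estimated from episodes.

An *auditor* $\mathfrak A$ maps each world model to a list of audits.

> **Algorithm 1 (`AuditSPI`).** Start from any world model $\bar{\mathcal M}_1$. For $i=1,\dots,I$:
>
> 1. Run every audit in $\mathfrak A(\bar{\mathcal M}_i)$ on fresh episodes, and estimate its $x$ and $p$.
> 2. Let $f_i$ be the maximum, over these audits, of the estimated losses (1).
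> 3. Obtain $\bar{\mathcal M}_{i+1}$ by one projected subgradient step on $f_i$.
>
> Return the iterate $\hat{\mathcal M}=\bar{\mathcal M}_i$ with the smallest $f_i(\bar{\mathcal M}_i)$.

We write $\hat{\mathbb E}$ and $\hat{\mathbb P}$ for expectations and probabilities inside $\hat{\mathcal M}$. The gap between $\hat{\mathcal M}$ and the unknown best model is

$$
g_h(z,a)=|\hat R_h(z,a)-R^*_h(z,a)|+d_{TV}\big(\hat P_h(\cdot\mid z,a),P^*_h(\cdot\mid z,a)\big)\in[0,2].
$$

**Proposition 1** (Self-auditing). *Suppose that $\mathfrak A$ always returns at most $N$ audits, each of size at most $W$. Let $\varepsilon_0,\delta\in(0,1)$ and $\eta=3\zeta+\varepsilon_0$. With time and number of calls to $\mathfrak A$ polynomial in $S,A,H,N,W,1/\varepsilon_0$ and $\log(1/\delta)$, Algorithm 1 ensures the following with probability at least $1-\delta$. For every $(\bar\pi,t,h)\in\mathfrak A(\hat{\mathcal M})$ and every continuation $\sigma$:*

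*(i) the laws of $(z_1,a_1,\dots,z_h,a_h)$ under $\bar\pi\oplus\sigma$ in $\mathcal M$ and in $\hat{\mathcal M}$ are within total variation $\eta$;*

*(ii) $\hat{\mathbb E}_{\bar\pi\oplus\sigma}\,g_h(z_h,a_h)\le3\eta$.*

The returned model passes the tests that it proposes itself, with no amplification. Statement (ii) is an expectation in a known MDP. Designing a good auditor is therefore a planning problem.

## 5 Homecoming: one world model for every policy

For each step, our first auditor proposes $S+1$ policies. One spreads over the latent states as evenly as the model allows. Each of the others maximizes the probability of one latent state. Any policy is covered within a factor $\sqrt S$ by the first, except on $O(\sqrt S)$ states, and the targeted policies handle those.

**Theorem 1** (Global accuracy from local losses). *For every environment and encoder, and all $\varepsilon,\delta\in(0,1)$, `AuditSPI` with this auditor runs in time $\mathrm{poly}(S,A,H,1/\varepsilon,\log(1/\delta))$. With probability at least $1-\delta$, it returns a $\Delta$-faithful world model with*

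$$
\Delta=28H^2\sqrt S\,\zeta+\varepsilon .
$$

The amplification does not depend on the number of actions or on the true state space. A faithful model can be used for unrestricted planning.

**Corollary 1** (SPI without a neighborhood). *Let $\hat{\mathcal M}$ be $\Delta$-faithful. For every behavioral policy $\pi_b\in\Pi$ and every latent policy $\pi$,*

$$
\rho(\pi,\mathcal M)-\rho(\pi_b,\mathcal M)\ \ge\ \rho(\pi,\hat{\mathcal M})-\rho(\bar\pi_b,\hat{\mathcal M})-2\Delta .
$$

*An optimal policy $\hat\pi$ of $\hat{\mathcal M}$ is $2\Delta$-optimal among all policies in $\Pi$. If $\pi_b$ can be executed, $O(H^2\log(2/\delta)/\varepsilon^2)$ further episodes select one of $\hat\pi$ and $\pi_b$ that, with probability at least $1-\delta$, is no worse than $\pi_b$ and is $(2\Delta+\varepsilon)$-optimal.*

This has the form of the Deep SPI inequality, with no constraint on importance ratios. In exchange, the error involves the best loss over all policies and the factor $\sqrt S$.

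## 6 A tangled web: the square root is unavoidable

**Theorem 2** (The price of local losses). *For every $\epsilon\in(0,1/2)$ there is $c>0$ such that the following holds for infinitely many $S$. There is a family of environments with two actions, horizon $H\le(\log_2S)^2$, and a common encoder with at most $S$ latent states per step, such that:*

*(a) in every environment, $\zeta\le S^{-1/2+\epsilon}$ and the optimal return is $1$;*

*(b) for every algorithm that uses at most $S^{c\log S/\log\log S}$ episodes, there is an environment in which the expected return of its output is at most $1/S$.*

*This holds even if the algorithm observes the true states and knows the transitions.*

Powers of $H$ are polylogarithmic in $S$ here. Hence, for any $b<1/2$, no algorithm with polynomially many episodes guarantees suboptimality $\mathrm{poly}(H)S^{b}\zeta+\varepsilon$. In particular, the independence from the number of states in the one-step bounds of Deep SPI cannot extend to an efficient global guarantee.

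In the construction, the agent descends a tree by announcing polynomials. A correct announcement always leads toward a good leaf, and an incorrect one does so only by luck. The environment withholds the reward when almost the whole descent was lucky. No policy is that lucky often, so the loss is small. But until the agent guesses many polynomials in one episode, every good leaf that it reaches is reached in this way.

## 7 Brand new day: environments that forget

We now let the representation grow. Suppose that each state displays a *frame* $o_h$ from an alphabet of size $O\ge2$, such as an observation or a discrete code. The stack of length $L$ is

$$
\phi_L(s_h)=(o_t,a_t,\dots,a_{h-1},o_h),\qquad t=\max(1,h-L),
$$

where past frames and actions are regarded as part of the state. It takes at most $S_L=O\,(OA)^L$ values, and its world models predict the reward and the next frame. Put $\zeta_L=\zeta(\phi_L)$.

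**Assumption 1** (Fading memory). There are $B,\tau\ge1$ such that $\zeta_L\le Be^{-L/\tau}$ for all $L\ge0$.

The assumption bounds an expectation, so rare histories may be remembered forever. It also allows the combination locks that make exploration hard. Belief contraction gives it for observable POMDPs whose rewards are functions of the observations (Golowich et al., 2022a).

**Theorem 3** (Fading memory suffices). *Let $\kappa\in(0,1)$, and let $L_0\le L$ satisfy*

$$
\zeta_{L_0}\le\kappa^2,\qquad \zeta_L\le\kappa^2/S_{L_0}.
\tag{2}
$$

*Given these parameters, `AuditSPI` on $\phi_L$ with a suitable auditor runs in time $\mathrm{poly}(S_L,A,H,1/\kappa,\log(1/\delta))$ and returns a $39H^2\kappa$-faithful model with probability at least $1-\delta$.*

*In particular, under Assumption 1 with known $B,\tau$, and for $\varepsilon\le1/2$, an $\varepsilon$-optimal policy is learned with probability at least $1-\delta$ in time*

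$$
(BH/\varepsilon)^{C\tau^2\log^2(OA)}\cdot\mathrm{poly}(\log(2/\delta)),
$$

*where $C$ is an absolute constant.*

Condition (2) compares the loss of the *long* stack with the size of the *short* one. It can therefore be met at every decay rate, which resolves the difficulty of Sect. 3.2.

The reason is that a stack is completely overwritten in $L$ steps. To audit step $h$, it suffices to reach, at step $h-L$, any state with approximately the right future. Up to a small probability, there are only $S_{L_0}$ such futures.

The two successive choices of length each contribute a factor $\tau$. Both factors are necessary.

**Theorem 4** (The exponent is quadratic). *There are absolute constants $c,\tau_0>0$ with the following property. For every $\tau\ge\tau_0$ and every $\varepsilon$ small enough in terms of $\tau$, there is a family of environments with $O=3$, $A=2$ and $H\le\tau^2\ln(1/\varepsilon)$, all satisfying $\zeta_L\le e^{-L/\tau}$ for every $L$. Any algorithm that finds an $\varepsilon$-optimal policy with probability at least $1/2$ in each of them needs at least $\varepsilon^{-c\tau^2}$ episodes.*

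For fixed alphabets, the size of an accurate world model thus has an exponent at most linear in $\tau$, while the cost of learning has an exponent of order $\tau^2$.

## 8 Conclusion and Future Work

Local losses support efficient global policy improvement in general environments. With a fixed encoder, their price is the square root of the number of latent states. With frame stacks and fading memory, the error can be made arbitrarily small, at a polynomial cost whose degree is quadratic in the memory time.

The results have three limits. First, the latent space is finite and the encoder is given. One can compare several encoders by running the algorithm on each, and polylogarithmic dependence on their number is impossible without further structure (Modi et al., 2020). Second, safety concerns the returned policy, not the exploration episodes. Third, we have not determined the optimal dependence on $H$, or on the alphabet sizes in Thm. 3. It would also be useful to know which stronger training losses, such as higher moments of $\ell_h$, remove the amplification for a fixed encoder.

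# Appendix

## A Simulation Bounds

The first lemma is standard. We include its proof to cover policies that see the true state.

**Lemma 1.** *Let $\bar{\mathcal M}$ be a world model and $\pi\in\Pi$.*

*(a) The law of $(z_h,a_h)$ under $\pi$ in $\mathcal M$ and its law under $\bar\pi$ in $\bar{\mathcal M}$ are within total variation $\mathcal L^\pi(\bar{\mathcal M})$. Moreover, $|\rho(\pi,\mathcal M)-\rho(\bar\pi,\bar{\mathcal M})|\le H\mathcal L^\pi(\bar{\mathcal M})$.*

*(b) If $\pi$ depends only on latent states and past actions, the laws of $(z_1,a_1,\dots,z_h,a_h)$ under $\pi$ in $\mathcal M$ and in $\bar{\mathcal M}$ are within total variation $\sum_{j<h}\mathbb E_\pi\ell_j$.*

*Proof.* (a) Let $u_h$ be the total variation between the two laws of $z_h$. In both processes, $a_h$ given $z_h$ has law $\bar\pi_h$. The laws of $(z_h,a_h)$ are therefore also at distance $u_h$. We have $u_1=0$, and the triangle inequality gives

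$$
u_{h+1}\le u_h+\mathbb E_\pi\,d_{TV}\big(\phi_\sharp P_h(\cdot\mid s_h,a_h),\bar P_h(\cdot\mid z_h,a_h)\big).
$$

The expected rewards at step $h$ differ by at most $u_h+\mathbb E_\pi|R_h-\bar R_h|\le\mathcal L^\pi(\bar{\mathcal M})$. Sum over $h$.

(b) While the two latent histories agree, draw the same action and couple the next latent states maximally, given the true state. The probability that they first disagree after step $j$ is at most $\mathbb E_\pi\ell_j$. ∎

**Lemma 2.** *Let $G=\sum_h\max_{\bar\pi}\hat{\mathbb E}_{\bar\pi}\,g_h(z_h,a_h)$, where each maximum is over latent policies. Then $\hat{\mathcal M}$ is $H(\zeta+G)$-faithful.*

*Proof.* Fix $\pi\in\Pi$. Apply Lemma 1(a) to $\mathcal M$ and $\mathcal M^*$, where the loss is at most $\zeta$. Apply it again to the policy $\bar\pi$, with $\hat{\mathcal M}$ as the environment, the identity encoder and $\mathcal M^*$ as the model. There the loss is at most $G$. Together, these give

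$$
|\rho(\pi,\mathcal M)-\rho(\bar\pi,\hat{\mathcal M})|\le H(\zeta+G).
$$

They also show that the corresponding laws of $(z_h,a_h)$ are within $\zeta+G$. Since $0\le g_h\le2$,

$$
\mathcal L^\pi(\hat{\mathcal M})\le\zeta+\sum_h\mathbb E_\pi g_h\le\zeta+G+2H(\zeta+G)\le3H(\zeta+G).\qquad∎
$$

## B Self-Auditing: Proof of Proposition 1

**The best model passes every audit.** If $w$ is consistent with $\sigma$, importance sampling gives

$$
p(w)=\mathbb P_{\bar\pi\oplus\sigma}(w_j=w),
\qquad
x(w)=\mathbb E_{\bar\pi\oplus\sigma}\big[Y_j\mathbf 1\{w_j=w\}\big].
$$

Given the history through $(s_j,a_j)$, the mean of $Y_j$ is $(R_j(s_j,a_j),\phi_\sharp P_j(\cdot\mid s_j,a_j))$. By Jensen's inequality,

$$
\|x(w)-p(w)\bar F(w)\|\le\mathbb E_{\bar\pi\oplus\sigma}\big[\mathbf 1\{w_j=w\}\,\ell_j(s_j,a_j)\big].
$$

Summing shows that $\Lambda_\alpha(\mathcal M^*)\le\zeta$ for every audit $\alpha$.

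**Estimation.** Each coordinate of $x(w)$ and $p(w)$ is the mean of an observed variable in $[0,W]$, because $A^{h-t+1}\le W$. By Hoeffding's inequality and a union bound, polynomially many episodes estimate all these coordinates within $\varepsilon_0/(3W(S+3))$, in all $I$ rounds, with probability at least $1-\delta$. The audits are chosen adaptively, but each uses fresh episodes. On this event, every estimated audit loss is within $\varepsilon_0/3$ of the true loss, uniformly over models.

**Optimization.** The world models form a product of intervals and simplices, with Euclidean diameter at most $D_0=\sqrt{3SAH}$. Each $f_i$ is convex and Lipschitz with constant $G_0=W^2\sqrt{S+1}$. The maximum in (1) is computed by backward induction on the tree of paths $w$. Values and subgradients of $f_i$ are therefore available in polynomial time.

On any sequence of such functions, projected subgradient descent with step $D_0/(G_0\sqrt I)$ has regret at most $D_0G_0\sqrt I$ (Zinkevich, 2003). For $I=\lceil9D_0^2G_0^2/\varepsilon_0^2\rceil$, this gives

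$$
\min_i f_i(\bar{\mathcal M}_i)\le\frac1I\sum_i f_i(\mathcal M^*)+\frac{\varepsilon_0}3\le\zeta+\frac{2\varepsilon_0}3 .
$$

Hence $\Lambda_\alpha(\hat{\mathcal M})\le\zeta+\varepsilon_0$ for every $\alpha\in\mathfrak A(\hat{\mathcal M})$.

**Conclusion.** Fix such an audit and a continuation $\sigma$. The triangle inequality gives

$$
\sum_{j\le h}\mathbb E_{\bar\pi\oplus\sigma}\,g_j\le\Lambda_\alpha(\hat{\mathcal M})+\Lambda_\alpha(\mathcal M^*)\le2\zeta+\varepsilon_0 .
$$

The pointwise loss of $\hat{\mathcal M}$ is at most that of $\mathcal M^*$ plus $g_j$. Its expected loss over the first $h$ steps is thus at most $3\zeta+\varepsilon_0=\eta$, and Lemma 1(b) proves (i). By (i), $\hat{\mathbb E}_{\bar\pi\oplus\sigma}\,g_h\le\mathbb E_{\bar\pi\oplus\sigma}\,g_h+2\eta\le3\eta$, which is (ii). ∎

## C Global Policy Improvement: Proofs

**Proof of Theorem 1.** Put $\varepsilon_0=\varepsilon/(11H^2\sqrt S)$ and $\vartheta=\varepsilon_0/S$.

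*The auditor.* Fix a world model and a step $h$. Let $\mathcal D$ be the set of laws of $z_h$ in that model under latent policies. Linear functions are maximized over $\mathcal D$ by dynamic programming. The set is convex: to realize a mixture, mix the state-action occupancies of the policies and normalize at each state.

The auditor first computes $\mu\in\mathcal D$ such that

$$
\sum_z\frac{d(z)}{\mu(z)+\vartheta}\le2S\qquad\text{for all }d\in\mathcal D.
\tag{3}
$$

To do so, start from any $\mu\in\mathcal D$. While some $d$ violates (3), replace $\mu$ by $\mu+(\vartheta^2/2)(d-\mu)$. Consider $\Psi(\mu)=\sum_z\ln(\mu(z)+\vartheta)$. Along the segment from $\mu$ to $d$, its initial derivative exceeds $2S-S\ge1$, and its second derivative is at least $-2/\vartheta^2$. Each update therefore increases $\Psi$ by at least $\vartheta^2/4$. The range of $\Psi$ has length at most $S\ln(1+1/\vartheta)$, so there are polynomially many updates.

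The auditor proposes $(\bar\pi,h,h)$ for a policy $\bar\pi$ realizing $\mu$. For each $z$, it does the same for a policy attaining $m(z)=\max_{d\in\mathcal D}d(z)$. Over all steps, this gives at most $H(S+1)$ audits, each of size at most $HSA$.

*The analysis.* Consider these objects for the returned model, on the event of Proposition 1. Let $g(z)=\max_ag_h(z,a)$. Apply Proposition 1(ii) with the continuation that picks a maximizing action. This yields

$$
\sum_z\mu(z)g(z)\le3\eta,
\qquad
m(z)g(z)\le3\eta\quad\text{for every }z .
$$

Fix $d\in\mathcal D$ and let $E=\{z:d(z)>\sqrt S(\mu(z)+\vartheta)\}$. By (3), $|E|\le2\sqrt S$. Therefore

$$
\sum_zd(z)g(z)\le\sqrt S\sum_z(\mu(z)+\vartheta)g(z)+\sum_{z\in E}m(z)g(z)\le\sqrt S\,(9\eta+2\varepsilon_0).
$$

Summing over steps gives $G\le H\sqrt S(27\zeta+11\varepsilon_0)$. By Lemma 2, the model is $\Delta$-faithful with $\Delta=28H^2\sqrt S\zeta+\varepsilon$. ∎

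**Proof of Corollary 1.** The displayed inequality follows from Definition 1, applied to $\pi$ and to $\pi_b$. For $\pi=\hat\pi$, the difference of returns in $\hat{\mathcal M}$ is nonnegative for every $\pi_b\in\Pi$. This proves $2\Delta$-optimality.

For the last claim, estimate both true returns within $\varepsilon/4$ by Hoeffding's inequality. Select $\hat\pi$ exactly when its estimate exceeds that of $\pi_b$ by at least $\varepsilon/2$. If $\hat\pi$ is selected, its true return is at least that of $\pi_b$. Otherwise, $\rho(\pi_b,\mathcal M)\ge\rho(\hat\pi,\mathcal M)-\varepsilon$. ∎

## D Fading Memory: Proof of Theorem 3

Put $\theta=\kappa/S_{L_0}$ and $\varepsilon_0=\kappa^2/S_{L_0}$. By (2), the parameter of Proposition 1 satisfies

$$
\eta=3\zeta_L+\varepsilon_0\le4\kappa\theta\le4\kappa^2 .
$$

**The auditor.** Fix a model $\hat{\mathcal M}$ on stacks of length $L$ and a step $h$. Let $t=\max(1,h-L)$. Then the pair $(z_h,a_h)$ is exactly the path

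$$
w=(o_t,a_t,\dots,o_h,a_h).
$$

A *frame rule* $\sigma$ chooses $a_j$ deterministically from $(o_t,a_t,\dots,o_j)$ for $t\le j\le h$. A continuation in the sense of Sect. 4 is a family $(\sigma_u)_{u\in\mathcal Z_t}$ of frame rules, one for each value of $z_t$.

Let $\hat K_u^\sigma$ be the law of $w$ in $\hat{\mathcal M}$ when $\sigma$ is followed from $z_t=u$. Define

$$
\operatorname{dist}(u,u')=\max_\sigma d_{TV}(\hat K_u^\sigma,\hat K_{u'}^\sigma),
\qquad
\mathcal B(u)=\{u':\operatorname{dist}(u,u')\le2\kappa\}.
$$

Call $u$ *light* if $\max_{\bar\pi}\hat{\mathbb P}_{\bar\pi}(z_t\in\mathcal B(u))<\theta$, and *heavy* otherwise. The auditor proposes $(\bar\pi,t,h)$ for the following policies:

- for each $u$, a policy that maximizes the probability of $z_t\in\mathcal B(u)$;
- one policy $\bar\pi^\circ$ that maximizes the probability that $z_t$ is light.

The total variation in $\operatorname{dist}$ is a sum, over the paths consistent with $\sigma$, of terms that do not depend on $\sigma$. It is therefore maximized by backward induction on the tree of paths. The policies are found by dynamic programming. The running time of the auditor, the number of audits and their sizes are all polynomial in $S_L$, $A$ and $H$.

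From now on, $\hat{\mathcal M}$ is the returned model and we work on the event of Proposition 1. Define

$$
V(u)=\max_\sigma\ \mathbb E_{w\sim\hat K_u^\sigma}\,g_h(w)\in[0,2].
$$

Since $g_h$ depends only on $w$, we have $|V(u)-V(u')|\le2\operatorname{dist}(u,u')$.

**Heavy stacks lead to small errors.** Apply Proposition 1(ii) with $\sigma_u$ attaining $V(u)$. It gives $\hat{\mathbb E}_{\bar\pi}V(z_t)\le3\eta$ for every proposed policy $\bar\pi$. If $u$ is heavy, the policy proposed for $u$ reaches $\mathcal B(u)$ with probability at least $\theta$. Some $u'\in\mathcal B(u)$ therefore has $V(u')\le3\eta/\theta\le12\kappa$. Hence

$$
V(u)\le16\kappa\qquad\text{for every heavy }u.
\tag{4}
$$

**Light stacks are rare under every policy.** Let $\mathcal M_0$ be a model on stacks of length $L_0$ that attains $\zeta_{L_0}$. Let $y(u)$ be the short stack at the end of $u$. Let $K_y^\sigma$ be the law of $w$ in $\mathcal M_0$ when $\sigma$ is followed from the short stack $y$ at step $t$. Put

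$$
\chi(u)=\max_\sigma d_{TV}(\hat K_u^\sigma,K_{y(u)}^\sigma),
$$

and let $\sigma_u$ now attain this maximum.

The policy $\bar\pi^\circ\oplus(\sigma_u)_u$ depends only on frames and actions, so it can be run in $\mathcal M$, in $\hat{\mathcal M}$ and in $\mathcal M_0$. Consider the law of the frames and actions through step $h$. Its version in $\hat{\mathcal M}$ is within $\eta$ of the true one by Proposition 1(i). Its version in $\mathcal M_0$ is within $\zeta_{L_0}$ of the true one by Lemma 1(b).

Let $\hat d$ and $d_0$ be the laws of the long stack $z_t$ in the two models. The joint laws $\hat d(u)\hat K_u^{\sigma_u}(w)$ and $d_0(u)K_{y(u)}^{\sigma_u}(w)$ are within $\eta+\zeta_{L_0}\le5\kappa^2$. So are their marginals $\hat d$ and $d_0$. The triangle inequality then gives

$$
\sum_u\hat d(u)\chi(u)\le10\kappa^2 .
$$

By Markov's inequality, the stacks with $\chi(u)>\kappa$ have $\hat d$-mass at most $10\kappa$.

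The remaining stacks are partitioned into at most $S_{L_0}$ sets

$$
C_y=\{u:\ y(u)=y,\ \chi(u)\le\kappa\}.
$$

Each $C_y$ has diameter at most $2\kappa$ for $\operatorname{dist}$. If $C_y$ contains a light stack $u$, then $C_y\subseteq\mathcal B(u)$, so $\hat d(C_y)<\theta$. The light stacks thus have $\hat d$-mass at most $10\kappa+S_{L_0}\theta=11\kappa$. Since $\bar\pi^\circ$ maximizes this mass,

$$
\hat{\mathbb P}_{\bar\pi}(z_t\text{ is light})\le11\kappa\qquad\text{for every latent policy }\bar\pi .
\tag{5}
$$

**Conclusion.** Given $z_t=u$, any latent policy acts through step $h$ as a mixture of frame rules. By (4) and (5),

$$
\hat{\mathbb E}_{\bar\pi}\,g_h(z_h,a_h)\le\hat{\mathbb E}_{\bar\pi}V(z_t)\le16\kappa+2\cdot11\kappa=38\kappa .
$$

So $G\le38H\kappa$, and Lemma 2 shows that $\hat{\mathcal M}$ is $39H^2\kappa$-faithful.

Under Assumption 1, take

$$
\kappa=\frac{\varepsilon}{78H^2},
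\qquad
L_0=\Big\lceil\tau\ln\frac B{\kappa^2}\Big\rceil,
\qquad
L=\Big\lceil\tau\ln\frac{BS_{L_0}}{\kappa^2}\Big\rceil .
$$

Then (2) holds, and Corollary 1 gives an $\varepsilon$-optimal policy. Using $\ln S_j\le(j+1)\ln(OA)$ twice, we obtain $\ln S_L\le C'\tau^2\ln^2(OA)\ln(BH/\varepsilon)$ for an absolute constant $C'$. This proves the stated running time. ∎

## E Lower Bounds: Proofs

### E.1 The tree game

The game has positive integer parameters $T,D,k,b$, with $k\le T$ and $D\le q=2^b$. Its nodes at depth $j\le T$ are the sequences in $(\mathbb F_q^2)^j$. Each internal node $v$ carries a secret polynomial $f_v^*$ over $\mathbb F_q$, of degree less than $D$.

At level $j=1,\dots,T$, the agent is at a node $v_{j-1}$ and announces a polynomial $f_j$ of degree less than $D$. The environment then draws $x_j$ uniformly from $\mathbb F_q$ and moves to

$$
v_j=\big(v_{j-1},(x_j,y_j)\big),\qquad y_j=f_j(x_j).
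$$

Level $j$ is *exact* if $f_j=f^*_{v_{j-1}}$. The leaf $v_T$ is *good* if $y_j=f^*_{v_{j-1}}(x_j)$ for all $j$. For fixed secrets, goodness depends only on the leaf.

The only reward comes at the end. It equals $1$ if the leaf is good and at least $k$ levels were exact, and $0$ otherwise. Always announcing the secret polynomial earns reward $1$.

**Lemma 3.** *Let $\lambda=2^T(D/q)^{T-k}$ and $\beta=2^Tq^{-Dk}$.*

*(a) For any secrets and any policy, the probability of reaching a good leaf without being rewarded is at most $\lambda$.*

*(b) For any algorithm that uses $n$ episodes, there are secrets for which the expected return of its output is at most $(n+1)\beta$.*

*Proof.* (a) On this event, there is a set $J$ of $T-k$ levels at which $f_j\ne f^*_{v_{j-1}}$ and yet the two polynomials agree at $x_j$. Distinct polynomials of degree less than $D$ agree at fewer than $D$ points. Since $x_j$ is drawn after the announcement, each such agreement has conditional probability at most $D/q$. Take a union bound over the at most $2^T$ sets $J$.

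(b) Draw the secrets independently and uniformly. Regard one execution of the output policy as episode $n+1$. Couple the algorithm with a run that uses the same randomness but in which all rewards are $0$. The two runs coincide until the first reward.

The transitions do not depend on the secrets, so the run without rewards is independent of them. Each of its episodes visits $T$ distinct internal nodes. It therefore has at least $k$ exact levels with probability at most $\binom Tkq^{-Dk}\le\beta$. The probability that any of the $n+1$ real episodes is rewarded is thus at most $(n+1)\beta$. This bounds the expected return averaged over secrets, and hence for some choice of secrets. ∎

### E.2 Proof of Theorem 2

Implement each announcement by $Db$ binary actions that spell its coefficients, and add a final step for the reward. The horizon is $H=TDb+1$. The true state is the entire history. The encoder keeps the current node and the bits of the announcement in progress, so it has at most $S=q^{2T+D}$ values per step.

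The latent transitions are exactly Markov and do not depend on the secrets. Consider the world model with these transitions that pays $1$ at every good leaf. Its only errors occur at unrewarded good leaves, so $\zeta\le\lambda$ by Lemma 3(a).

Fix an integer $m\ge2/\epsilon$. For large multiples $T$ of $m$, take

$$
D=k=T/m,\qquad b=\lceil m\log_2(2T)\rceil .
$$

Then $2T\le q^{1/m}$ and $S=q^{(2+1/m)T}$. Hence

$$
\zeta\le(2T)^Tq^{-(T-k)}\le q^{-(1-2/m)T}=S^{-\frac{m-2}{2m+1}}\le S^{-1/2+\epsilon}.
$$

Also $H\le(2Tb)^2\le(\log_2S)^2$. This proves (a).

For fixed $m$, we have $T=\Theta(\log S/\log\log S)$ and $\beta=2^Tq^{-T^2/m^2}=S^{-\Theta(T)}$. For small enough $c$ and large enough $T$, any $n\le S^{c\log S/\log\log S}$ satisfies $(n+1)\beta\le1/S$. Lemma 3(b) proves (b). ∎

### E.3 Proof of Theorem 4

Assume $\tau\ge48$ and set

$$
T=2\lfloor\tau/48\rfloor,\qquad D=T,\qquad k=T/2,\qquad b=\lceil\ln(1/\varepsilon)\rceil .
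$$

Then $\tau/48\le T\le\tau/24$. For small enough $\varepsilon$ we have $q\ge16T^2$. Since $(\ln2)/4>1/6$,

$$
\lambda=(4T/q)^{T/2}\le q^{-T/4}\le e^{-Tb/6},
\qquad
\beta\le q^{-T^2/4}\le\varepsilon^{T^2/6}.
\tag{6}
$$

**The environment.** The frames are $0$, $1$ and $\bot$, and the state is the entire history. The first step ignores the action. With probability $1-4\varepsilon$, it leads to a branch that displays $\bot$ forever and pays nothing.

Otherwise the tree game is played, with one block of $K=3Tb$ steps for each level $j$:

- During the first $Tb$ steps, the actions spell $f_j$ and the resulting frames are $0$.
- During the remaining $2Tb$ steps, the actions are ignored. The resulting frames spell $x_1,y_1,\dots,x_j,y_j$, padded with zeros. The bits of $x_j$ are drawn as they are displayed.

A last step pays the reward. The horizon is $H=TK+2\le4T^2b\le\tau^2\ln(1/\varepsilon)$, and the optimal return is $4\varepsilon$.

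**The memory fades.** We check that $\zeta_L\le e^{-L/\tau}$ in three ranges.

*Case $L<K$.* Use any model that is exact at step 1 and whenever the current frame is $\bot$. Its loss is at most $4\varepsilon\cdot2H\le32\varepsilon T^2b$. For small enough $\varepsilon$, this is at most $e^{-b/8}$. Since $K/\tau\le b/8$, we get $\zeta_L\le e^{-L/\tau}$.

*Case $K\le L<H$.* Inside the game, each new frame is a zero, a fresh uniform bit, a copy of the frame $K$ steps earlier, or a bit of $f_j(x_j)$. The step number determines which case applies, and the stack contains the required inputs. Transitions can therefore be modeled exactly.

At the last step the stack contains the leaf, so the model can pay $1$ at every good leaf. By Lemma 3(a) and (6),

$$
\zeta_L\le\lambda\le e^{-Tb/6}\le e^{-H/\tau}\le e^{-L/\tau},
$$

where we used $H/\tau\le4T^2b/(24T)=Tb/6$.

*Case $L\ge H$.* The stack is the entire history, so $\zeta_L=0$.

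**Learning is slow.** The frames reveal nothing about the secrets, so the proof of Lemma 3(b) applies unchanged. Suppose that $n+1\le\varepsilon^{1-T^2/6}$. By (6), for some secrets the output has expected return at most $\varepsilon$. An $\varepsilon$-optimal policy has return at least $3\varepsilon$. By Markov's inequality, the algorithm succeeds with probability at most $1/3$.

Since $T\ge\tau/48$, we have $\varepsilon^{1-T^2/6}-1\ge\varepsilon^{-c\tau^2}$ for an absolute constant $c>0$, all large enough $\tau$ and all small enough $\varepsilon$. ∎
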